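\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\trader}{\textsf{Trader}}
\newcommand{\cbt}{\textsf{CBwK-Trade}}
\newcommand{\duel}{\textsf{Paced-Duel}}

\title{Budgeted Combinatorial Bandits with Switching Costs:\\ The Price of a Per-Round Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider budgeted combinatorial bandits in which any subset of $n$ arms may be pulled in a round and one budget covers all $T$ rounds. An oblivious adversary chooses the rewards, and every newly pulled arm incurs a unit switching cost. With one pull per round, the minimax regret is known to be $\tilde\Theta(n^{1/3}T^{2/3})$. First, we show that this barrier disappears under a total budget. For arbitrary known costs and any budget, our algorithm \cbt\ has regret $\tilde O(\sqrt{nmT})$, where $m\ge1$ bounds the affordable average number of pulls per round. For equal costs, this is optimal up to logarithms even if switching is free. Next, we determine how much freedom is needed. If the learner receives one pull per round and may carry over at most $Q\ge1$ pulls, the minimax regret is
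\[
\tilde\Theta\big(\sqrt{nT}+n^{2/5}T^{3/5}Q^{-1/5}+n^{1/3}T^{2/3}Q^{-2/3}\big).
\]
\end{abstract}

\section{Introduction}

In an adversarial Multi-Armed Bandit (MAB), a learner pulls one of $n$ arms in each of $T$ rounds and sees only the reward of that arm. Its regret against the best arm can be kept to $\tilde O(\sqrt{nT})$ \cite{Auer02}, where the tilde hides logarithmic factors. In many applications it is costly to change arms. Dekel et al.~\cite{Dekel14} proved that a unit \emph{switching cost} raises the minimax regret to $\tilde\Theta(n^{1/3}T^{2/3})$.

Das, Jain and Gujar \cite{Das22} studied a form of \emph{Combinatorial Bandits with Knapsack constraint} (CBwK) in which the number of pulls in a round is left to the learner and only the total expenditure is bounded. They argued that this freedom should give better regret than a fixed budget per round. Their examples use unequal costs, so that a per-round rule excludes the best allocation even when the rewards are known. This leaves a basic question: \emph{if both rules permit the same best allocation, does a total budget make it easier to learn?}

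For example, consider a requester on a crowdsourcing platform who can afford one worker per day. Productivity drifts, and bringing in a worker has an overhead. The requester wants to compete with the best single worker, who fits the daily budget exactly. It is not evident that employing two workers on some days and nobody on others should help. It buys no additional pulls or observations, and it adds overhead.

We show that it lowers the regret from order $T^{2/3}$ to order $\sqrt T$. A learner that rarely switches has noisy estimates when rewards stay above or below their usual level for long stretches. A learner that can move pulls across time can profit from these same stretches. We build a procedure whose profit pays for the variance of the estimates on every reward sequence.

\subsection{Contribution}

To the best of our knowledge, this is the first work to show that relaxing only the timing of the pulls breaks the $T^{2/3}$ barrier.
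\begin{enumerate}
\item We propose \cbt, which respects a hard total budget and has regret $O(\sqrt{nmT\log^3T})$, switching costs included (Theorem~\ref{th:total}). The bound does not involve ratios between costs. For equal costs and $m\le n/2$ it is optimal up to logarithms (Lemma~\ref{lem:free}).
\item For a budget of one pull per round, we find the minimax regret, up to logarithms, for every limit $Q$ on the carry-over. Our algorithm \duel\ gives the upper bound (Theorem~\ref{th:paced}). There are three regimes:
\begin{center}
\begin{tabular}{ll}
\toprule
Carry-over & Minimax regret\\
\midrule
$1\le Q\le (T/n)^{1/7}$ & $\tilde\Theta(n^{1/3}T^{2/3}Q^{-2/3})$\\
$(T/n)^{1/7}\le Q\le (T/n)^{1/2}$ & $\tilde\Theta(n^{2/5}T^{3/5}Q^{-1/5})$\\
$Q\ge (T/n)^{1/2}$ & $\tilde\Theta(\sqrt{nT})$\\
\bottomrule
\end{tabular}
\end{center}
\item We prove the lower bound for any average number $m\le n/2$ of pulls per round (Theorem~\ref{th:lower}). Thus, for fixed $n$, regret $\tilde O(\sqrt T)$ requires carry-over $\tilde\Omega(\sqrt T)$.
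\end{enumerate}

\section{Related Work}

Bandits with Knapsacks are due to Badanidiyuru et al.~\cite{BKS18}, and Sankararaman and Slivkins \cite{SS18} extended them to semi-bandits. Luedtke et al.~\cite{LKC19} constrain the expected cost of each round. We use the action and budget model of \cite{Das22}. These works have stochastic rewards and no switching costs. Braverman et al.~\cite{Braverman26} study how regret depends on the unevenness of the \emph{benchmark's} spending. We keep the benchmark fixed and vary the freedom of the learner.

With switching costs and one pull per round, playing in batches gives regret of order $T^{2/3}$ \cite{ADT12,RSC21}. Cesa-Bianchi et al.~\cite{CDS13} proved a corresponding lower bound for unbounded rewards using a random walk. Dekel et al.~\cite{Dekel14} proved it for bounded rewards using a multi-scale walk. Our lower bound uses both walks. Gan \cite{Gan26} recently obtained the sharp order $(T/\log T)^{2/3}$ by comparing averages on the two sides of a random switch, and the probe in \duel\ is of this kind. For super-arms of fixed size, the bounds of Dong and Tan \cite{DT24} are again of order $T^{2/3}$.

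The known routes to $\sqrt T$ enrich the feedback. Shi et al.~\cite{SLJ22}, whose work is the closest to ours, let the learner hold two arms in every round and choose between them at no charge. Cheng et al.~\cite{CZJ23} grant free extra observations and show that $\tilde\Omega(T)$ of them are needed. Cesa-Bianchi et al.~\cite{CCCEFK26} characterize the feedback graphs that allow $\sqrt T$ regret. In our setting every observation is a pull, paid for from the original budget.

We use optimistic mirror descent with a logarithmic barrier \cite{RS13,WL18}. The principle that a bounded inventory can earn from price fluctuations is familiar from market making \cite{CK11}. Adding arm-specific noise to the walk in the lower bound follows \cite{SLJ22,CZJ23}.

\section{Preliminaries}

There are $n$ arms, $T\ge2$ rounds and a budget $B>0$. Arm $i$ has a known cost $c_i\in[0,1]$. An oblivious adversary fixes reward vectors $r_1,\dots,r_T\in[0,1]^n$. In round $t$, the algorithm pulls a possibly empty super-arm $S_t\subseteq\{1,\dots,n\}$. It collects and observes $r_t(i)$ for each $i\in S_t$. It must satisfy $\sum_t\sum_{i\in S_t}c_i\le B$ on every run.

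An arm in $S_t\setminus S_{t-1}$ is \emph{hired} in round $t$, where $S_0=\emptyset$. Each hire costs one unit of reward. We write $H$ for the number of hires and $N_i$ for the number of pulls of arm $i$. Throughout,
\[
\mathcal P=\{x\in[0,1]^n:\ip cx\le B/T\},\qquad m=\max\Big\{1,\max_{x\in\mathcal P}\|x\|_1\Big\},\qquad \Lambda=\lceil\log_2T\rceil+1 .
\]
All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Per-Round Budgets and Carry-Over}

In the \emph{unit-cost setting}, $c_i=1$ and $B=mT$, where $m$ is an integer and $2m\le n\le T$. For an integer $Q\ge0$, an algorithm in this setting is \emph{$Q$-paced} if, besides respecting $B$, it always satisfies
\[
\sum_{t\in I}|S_t|\le m|I|+Q\qquad\text{for every interval $I$ of rounds.}
\]
This describes an account that receives $m$ pulls per round and can store at most $Q$ unused pulls. The case $Q=0$ is a fixed budget per round. For $Q\ge B$, only the total budget remains.

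\subsection{Regret}

We define
\[
OPT_{LP}=\max_{x\in\mathcal P}\sum_t\ip{r_t}x,\qquad REG_{ALG}=OPT_{LP}-\E\Big[\sum_t\sum_{i\in S_t}r_t(i)-H\Big].
\]
For i.i.d.\ rewards, $\E[OPT_{LP}]$ is at least the LP benchmark of \cite{Das22}. In the unit-cost setting, $OPT_{LP}$ is the reward of the best $m$ arms, whatever the value of $Q$.

If hiring is free, regret $O(\sqrt{nmT})$ is attainable with exactly $m$ pulls per round \cite{ABL14}. A standard argument shows that a total budget cannot improve this order.

\begin{Lemma}\label{lem:free}
In the unit-cost setting, every algorithm has worst-case regret $\Omega(\sqrt{nmT})$, even if hiring is free.
\end{Lemma}
\begin{proof}
Make each arm \emph{good} independently with probability $p=m/(4n)\le1/8$. Rewards are independent Bernoulli variables, with mean $\frac12+\epsilon$ for good arms and $\frac12$ otherwise, where $\epsilon=\frac1{40}\sqrt{n/(mT)}$. The number $\Gamma$ of good arms satisfies $\E\min(m,\Gamma)\ge\E[\Gamma-\Gamma^2/(4m)]\ge11m/64$. Hence $\E[OPT_{LP}]\ge mT/2+\frac{11}{64}\epsilon mT$.

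Let $a_i=\E[N_i\mid i\text{ is not good}]$, so that $\sum_ia_i\le mT/(1-p)\le8mT/7$. The chain rule and Pinsker's inequality give $\E[N_i\mid i\text{ is good}]\le a_i+\epsilon T\sqrt{2a_i}$. The algorithm's expected reward is therefore at most
\[
\frac{mT}2+\epsilon p\Big(\frac{8mT}7+\epsilon T\sqrt{16nmT/7}\Big)\le\frac{mT}2+\Big(\frac17+\frac1{100}\Big)\epsilon mT .
\]
Since $\frac17+\frac1{100}<\frac{11}{64}$, the lemma follows.
\end{proof}

\section{Proposed Approaches}

Both algorithms work in blocks of $L$ rounds and pull nothing in a final incomplete block. Let $\psi(x)=-\sum_i(\ln x_i+\ln(1-x_i))$, and let $D$ be its Bregman divergence. Given a compact convex set $\mathcal K\subseteq[0,1]^n$ that meets $(0,1)^n$ and a learning rate $\eta$, the \emph{mirror step} is
\[
MS(z,g)=\arg\max_{x\in\mathcal K}\{\eta\ip gx-D(x,z)\}.
\]
The initial point $z_1$ minimizes $\psi$ on $\mathcal K$. For a plan $x$, we write $v_i=\min(x_i,1-x_i)$. We first describe the subroutine that the algorithms share.

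\subsection{\trader}

A \emph{frame} is a set of $2w$ rounds listed in increasing order, where $w=2^J$ and $0\le J<\Lambda$. For $0\le k\le J$, cutting this list into consecutive pieces of length $2^k$ gives the \emph{intervals of level $k$}. The two intervals of level $J$ are the \emph{halves} of the frame. For $k<J$, an interval of level $k+1$ splits into a \emph{sibling pair} $(I,I')$ of level $k$, with $I$ first. We write $\bar y_I$ for the mean of a sequence $y$ over $I$.

A trader has a \emph{lot size} $G$, which is a power of two, and a \emph{price} $\theta$, initially $0$. It receives frames one after another. In each frame it follows the rewards $r_t$ of one arm and proposes at most one order.

\begin{algorithm}[H]
\caption{\trader\ (one frame)}\label{algo:trader}
\begin{algorithmic}[1]
\STATE Let $y_t=r_t-\theta$ and $\rho=\min(1,G/w)$. Draw $k$ uniformly from $\{0,\dots,\Lambda-1\}$. If $k\ge J$, there is no order.
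\STATE Draw a uniform sibling pair $(I,I')$ of level $k$. Cut $I'$ into pieces of length $\min(2^k,G)$, and draw one piece $K$ uniformly.
\STATE At the end of $I$, propose the order with volume $V=\frac{J-k}{2\Lambda}\,\rho\,2^k\,\bar y_I$ and rate $q=V/|K|$.
\STATE The calling algorithm decides whether the order is \emph{placed}. If it is, set $\theta\leftarrow\theta+V/(2\Lambda G)$ and go to Step 5.
\STATE \emph{Execute} the order with probability $|q|$, using the rule below. Execution adds one pull in every round of $K$ if $q>0$, and removes one if $q<0$.
\end{algorithmic}
\end{algorithm}

\noindent The draws in Steps 1--2 are made when the frame starts. If $|y_t|\le2$, then $|V|\le\rho2^k\le|K|\le G$, so $|q|\le1$ and the price moves by at most $1$. The price cannot rise when $\theta\ge1$ or fall when $\theta\le0$. By induction, $\theta\in[-1,2]$ and $|y_t|\le2$ always hold.

We call the coins of Step 5 the \emph{execution coins}. In both algorithms, frames, orders, prices and estimates do not depend on them. Let $Z$ be the net number of pulls added so far. The trader keeps track of the law of $Z$ over the execution coins, given the orders placed so far. If $q>0$, it executes when $Z$ is in the lowest $q$-fraction of this law, randomizing at the boundary atom. If $q<0$, it uses the highest $|q|$-fraction.

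\subsection{\cbt}

This algorithm is for arbitrary costs and a total budget. Let $L$ be the largest power of two not exceeding $\sqrt{mT/(n\Lambda^3)}$. If this square root is below $2$, the algorithm pulls nothing. Otherwise let $\mathcal K=\mathcal P$ and $\eta=1/(100\Lambda^2L)$. Each arm $i$ has its own trader, with lot size $L$ and price $\theta_i$.

\begin{algorithm}[H]
\caption{\cbt\ (one block)}\label{algo:cbt}
\begin{algorithmic}[1]
\STATE Set $h_i=L\theta_i$ and $x=MS(z,h)$. Call arm $i$ \emph{low} if $x_i\le\frac12$, and \emph{high} otherwise.
\STATE Draw $X$ with $\E X=x$ and $\ip cX=\ip cx$, such that $X_i\in[0,\frac12]$ for low arms, $X_i\in[\frac12,1]$ for high arms, and at most one $X_i$ is outside $\{0,\frac12,1\}$. Set $U_i=\min(X_i,1-X_i)$. Perform Steps 3--7 for every arm $i$.
\STATE Let $w_i$ be the largest power of two not exceeding $U_iL$, or $0$ if $U_iL<1$. Read the block cyclically from a uniform starting round. The first $2w_i$ rounds form the frame. Pull $i$ in the next $\lfloor X_iL\rfloor-w_i$ rounds, and not in the remaining rounds.
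\STATE If $w_i=0$, set $\phi_i=\ind[i\text{ is low}]-\theta_i$. Otherwise choose Step 5 or Step 6 by a fair coin.
\STATE \textbf{Probe.} Pull $i$ on a uniformly chosen half $F$ of the frame. Set $\phi_i=2\bar y_F$, where $y_t=r_t(i)-\theta_i$.
\STATE \textbf{Trade.} Set $\phi_i=0$ and call the trader. If there is no order, pull as in Step 5. Otherwise draw fair bits $b_1,b_2$. In the half containing $I$, use $b_1$ as the pull indicator up to the end of $I$, and $b_2$ afterwards. Use the complementary pattern in the other half. Place the order if $b_1=1$ and $b_2=\ind[q<0]$.
\STATE Set $g_i=h_i+U_iL\phi_i/v_i$.
\STATE Update $z\leftarrow MS(z,g)$.
\end{algorithmic}
\end{algorithm}

\noindent Step 2 is possible because $x$ lies in the intersection of a box with a hyperplane. A vertex of this polytope has at most one coordinate that is not at an endpoint, and $x$ is an average of vertices. Step 3 is possible because $w_i\le\min(\lfloor X_iL\rfloor,L-\lfloor X_iL\rfloor)$. In Step 6, an order is placed only if $I$ has been observed and the arm's state on $K$ can be changed in the required direction.

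Ignoring executed orders, arm $i$ is pulled $\lfloor X_iL\rfloor$ times in the block. We call these its \emph{base pulls}. One further rule creates a reserve for the orders. An arm is \emph{dormant} in a block if it had fewer than $10\Lambda L$ base pulls in earlier blocks. For a dormant arm, the algorithm simulates all steps with reward $1$ and makes no real pull.

\subsection{\duel}

This algorithm is for the unit-cost setting with $m=1$ and $Q\ge11\Lambda$. Write $N=T/n$. Let $G$ and then $w$ be the largest powers of two, and $L$ the smallest power of two, such that
\[
G\le\min\Big(\frac Q{11\Lambda},\sqrt N\Big),\qquad w\le\min(G^2,N^{1/5}G^{3/5}),\qquad L\ge2(Nw)^{1/3}.
\]
Since $G^2\le N$, $w^2\le N$ and $w^6\le NwG^3$, we have
\begin{equation}\label{eq:params}
G\le w\le G^2,\qquad 2w\le L,\qquad w^2\le GL .
\end{equation}
Let $\mathcal K$ be the probability simplex and $\eta=w/(2^{14}\Lambda^3L^2)$. There is a single trader, with lot size $G$. The algorithm idles for $6\Lambda G$ rounds before its first block. Each block is cut into consecutive frames of $2w$ rounds.

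\begin{algorithm}[H]
\caption{\duel\ (one block)}\label{algo:duel}
\begin{algorithmic}[1]
\STATE Set $x=z$ and $g=0$. Draw arms $i,j$ independently from $x$. If $i=j$, pull $i$ throughout. Otherwise let $d_t=r_t(i)-r_t(j)$ and perform one of Steps 2--4, chosen uniformly.
\STATE \textbf{Probe.} Draw a uniform frame and a uniform ordering of $i,j$. Pull the first arm until the middle of this frame, and the second afterwards. Let $\Delta$ be the mean reward of $i$ on its half of the frame, minus that of $j$ on its half. Set $g_i=3L\Delta/x_i$.
\STATE \textbf{Bet.} Draw uniformly a frame, a level $k\le J$, an interval $I$ of this level, and a round $s\in I$. Pull both arms in round $s$. For the rest of $I$, hold $i$ with probability $(1+d_s)/2$ and $j$ otherwise. Elsewhere hold one of $i,j$, chosen by a fair coin. To repay the extra pull, idle in the first round of the block other than $s$.
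\STATE \textbf{Trade.} Hold $i$. Call the trader on $r_t(i)$ in every frame, and place each order with probability $p=w^2/(8\Lambda GL)$. An executed order adds arm $j$ if $q>0$ and removes arm $i$ if $q<0$.
\STATE Update $z\leftarrow MS(z,g)$.
\end{algorithmic}
\end{algorithm}

\subsection{Differences with Batched Algorithms}

A batched algorithm \cite{ADT12,DT24} holds one action per block and pays a variance term of order $\eta L^2$ for each arm it holds. Balancing this against the hiring costs gives $T^{2/3}$. Our estimates can be just as noisy. However, whenever they are, the trades and bets earn enough to cancel the variance term.

\section{Regret Analysis of \cbt\ and \duel}

We need one more notation. For a sequence $y$ on a frame, define its \emph{energies}
\[
\En_k(y)=\frac1{2w}\sum_{I\text{ of level }k}\Big(\sum_{t\in I}y_t\Big)^2,\qquad \En(y)=\sum_{k=0}^J\En_k(y).
\]
Thus $\En_k(y)$ is the average of $2^k\bar y_I^2$ over the intervals of level $k$. Our guarantees are as follows.

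\begin{Theorem}\label{th:total}
For all costs, budgets and reward sequences, \cbt\ respects the budget and has regret $O(\sqrt{nmT\log^3T})$.
\end{Theorem}

\begin{Theorem}\label{th:paced}
In the unit-cost setting with $m=1$, for every $Q\ge0$ there is a $Q$-paced algorithm with regret $O(\Phi\log^5T)$, where
\[
\Phi=\sqrt{nT}+\frac{n^{2/5}T^{3/5}}{(Q+1)^{1/5}}+\frac{n^{1/3}T^{2/3}}{(Q+1)^{2/3}} .
\]
It pulls at most two arms in any round.
\end{Theorem}

\begin{proof}[Proof (Overview)]
Section~\ref{ssec:profit} shows that a trader earns a multiple of the energy of its frames. Sections~\ref{ssec:total} and~\ref{ssec:paced} bound the variance term of mirror descent by the same energies. The two contributions cancel.
\end{proof}

The next result is standard \cite{RS13,WL18}. We include the proof for the two-sided barrier.

\begin{Proposition}\label{prop:omd}
Let $x_b=MS(z_b,h_b)$ and $z_{b+1}=MS(z_b,g_b)$, and suppose that $\eta v_{b,i}|g_{b,i}-h_{b,i}|\le\frac12$ for all $b,i$. For $x^*\in\mathcal K$ and $u=(1-\frac1T)x^*+\frac1Tz_1$,
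\[
\sum_b\ip{g_b}{u-x_b}\le\frac{2n\ln T}\eta+\eta\sum_{b,i}v_{b,i}^2(g_{b,i}-h_{b,i})^2 .
\]
\end{Proposition}
\begin{proof}
Drop the index $b$ and write $z'=z_{b+1}$. Optimality of $z'$ and of $x$ gives
\[
\eta\ip g{u-z'}\le D(u,z)-D(u,z')-D(z',z),\qquad \eta\ip h{z'-x}\le D(z',z)-D(z',x).
\]
Hence $\eta\ip g{u-x}\le D(u,z)-D(u,z')+\eta\ip{g-h}{z'-x}-D(z',x)$. Keeping only the nearer barrier in each coordinate gives $D(z',x)\ge\sum_i(s_i-\ln(1+s_i))$, where $s_i=\pm(z_i'-x_i)/v_i$. For $|a|\le\frac12$ and $s>-1$, we have $as-s+\ln(1+s)\le-a-\ln(1-a)\le a^2$. Apply this with $a=\pm\eta v_i(g_i-h_i)$ and sum over $b$. Finally, $D(u,z_1)\le\psi(u)-\psi(z_1)\le2n\ln T$.
\end{proof}

\subsection{Profit of a Trader}\label{ssec:profit}

In both algorithms, a frame and its rewards are determined before the trader's draws. Given the past and these draws, the order is placed with a fixed probability $p$. Let $\xi=\operatorname{sign}(q)$ for an executed order and $\xi=0$ otherwise. When there is no order, set $V=q=\xi=0$.

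\begin{Lemma}\label{lem:trader}
A trader has the following properties.
\begin{enumerate}
\item[(a)] At all times, $|Z|\le5\Lambda G$.
\item[(b)] $\displaystyle\E\sum_{\text{frames}}\xi\sum_{t\in K}r_t\ \ge\ p\,\E\sum_{\text{frames}}\rho\Big(\frac{3\En(y)}{8\Lambda^2}-2\Big)$.
\item[(c)] If $w\le G^2$, then for fixed sequences $y,d$ on a frame, the proposed order satisfies
\[
\E|q|+\E|V\bar d_{I'}|\le\rho\Big(\frac{\En(y)}{4\Lambda^2}+2\En(d)+\Lambda+1\Big).
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Fix all coins except the execution coins. We show that after each order, any two possible values of $Z$ differ by at most $G$. Take an order with $q>0$. If it is executed in both outcomes or in neither, their difference is unchanged. If it is executed in only one, that outcome had the lower value, so the difference moves from $[0,G]$ to $[-|K|,G-|K|]\subseteq[-G,G]$. The case $q<0$ is symmetric. The mean of $Z$ is the total placed volume, $2\Lambda G\theta$, so $|Z|\le4\Lambda G+G$. During an execution, $Z$ moves monotonically between two such values.

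(b) Fix a frame and its price, and write $\En_k=\En_k(y)$ and $\En=\En(y)$. For a uniform sibling pair of level $k$, expanding the squares gives
\begin{equation}\label{eq:sibling}
2^k\E[\bar y_I\bar y_{I'}]=\En_{k+1}-\En_k,\qquad 2^k\E\bar y_I^2\le2\En_k,\qquad 2^k\E\bar y_{I'}^2\le2\En_k .
\end{equation}
Using $\En_0\le4$ and $\rho2^k\le G$, we obtain
\begin{align*}
\E[V\bar y_{I'}]&=\frac\rho{2\Lambda^2}\sum_{k<J}(J-k)(\En_{k+1}-\En_k)=\frac{\rho\,(\En-(J+1)\En_0)}{2\Lambda^2}\ge\rho\Big(\frac{\En}{2\Lambda^2}-2\Big),\\
\E V^2&\le\frac1\Lambda\sum_{k<J}\frac{\rho G}4\cdot2\En_k\le\frac{\rho G\En}{2\Lambda}.
\end{align*}
Averaging over the execution coins, a placed order contributes $V\bar y_K+V\theta$. Given the sibling pair, $\bar y_K$ has mean $\bar y_{I'}$. By the price update, the terms $V\theta$ telescope:
\[
\sum_{\text{placed}}V\theta=\Lambda G\,\theta_{\rm final}^2-\sum_{\text{placed}}\frac{V^2}{4\Lambda G}\ \ge\ -\sum_{\text{placed}}\frac{V^2}{4\Lambda G}.
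\]
The last sum costs at most $p\rho\En/(8\Lambda^2)$ per frame in expectation, which proves (b).

(c) If $2^k\le G$, then $|q|\le\rho$. Otherwise $|q|\le\rho2^k|\bar y_I|/(2G)$. By \eqref{eq:sibling} and $2^k\le G^2$, this has mean at most $\rho\sqrt{\En_k(y)/2}$. Cauchy--Schwarz and AM--GM now give
\begin{align*}
\E|q|&\le\rho\Big(1+\sqrt{\En(y)/(2\Lambda)}\Big)\le\rho\Big(1+\frac{\En(y)}{8\Lambda^2}+\Lambda\Big),\\
\E|V\bar d_{I'}|&\le\frac\rho\Lambda\sum_k\sqrt{\En_k(y)\En_k(d)}\le\rho\Big(\frac{\En(y)}{8\Lambda^2}+2\En(d)\Big).\qedhere
\end{align*}
\end{proof}

\subsection{Total Budget}\label{ssec:total}

\begin{proof}[Proof (Theorem~\ref{th:total})]
If $mT<4n\Lambda^3$, the regret is at most $mT\le2\sqrt{nmT\Lambda^3}$. Assume otherwise, so that $L\ge2$.

\emph{Budget.} The base pulls of a block cost at most $L\ip cX=L\ip cx\le LB/T$. An arm that stops being dormant has skipped at least $10\Lambda L$ base pulls. By Lemma~\ref{lem:trader}(a), its later orders add at most $10\Lambda L$ pulls net. So no arm has more real pulls than base pulls, and the budget is respected.

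\emph{Simulated rewards.} Replace the rewards of dormant arms by $1$. This does not decrease the reward of any comparator. It overstates the algorithm's reward by at most $16\Lambda L$ per arm. The modified rewards of a block are determined when the block starts, and they do not depend on execution coins. We work with them from now on. Fix a block, condition on the past, and let $Y\in[0,L]^n$ be the vector of block rewards.

\emph{Base pulls and hires.} Given $X$, each round is a base pull of arm $i$ with probability $\lfloor X_iL\rfloor/L$. At most one $X_iL$ is not an integer, so the expected base reward is at least $\ip Yx-1$. Since $X\in\mathcal P$, at most $2m+1$ arms have $X_i>0$. Each of them is pulled on $O(1)$ runs of consecutive rounds. The block therefore has $O(m)$ hires and $O(m)$ frames.

\emph{Bias.} If $w_i>0$, each round lies in the probed half with the same probability, so $\E[\phi_i\mid X]=Y_i/L-\theta_i$. As $\E U_i=v_i$,
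\[
\E g_i-Y_i=\frac{\E\big[U_iL\,\ind[U_iL<1]\big]}{v_i}\Big(\ind[i\text{ is low}]-\frac{Y_i}L\Big).
\]
Let $u\in[0,1]^n$. For a low arm, the bias is nonnegative and $x_i-u_i\le v_i$. For a high arm, it is nonpositive and $u_i-x_i\le v_i$. Hence
\[
\ip{Y-\E g}{u-x}\le\sum_i\Pr[0<U_iL<1]\le1 .
\]

\emph{Variance.} We have $v_i|g_i-h_i|=U_iL|\phi_i|\le2L$, so Proposition~\ref{prop:omd} applies. Arms without a frame contribute at most $4\eta$ to its variance term. For an arm with a frame, $U_iL<2w_i\le L$. Given the frame,
\[
\eta\,\E\big[v_i^2(g_i-h_i)^2\big]\le\eta\cdot4w_i^2\cdot\frac{2\En_J(y)}{w_i}\le4\eta L\,\En(y)=\frac{\En(y)}{25\Lambda^2}.
\]

\emph{Cancellation.} Regard every frame as passed to the trader, with the coin of Step 4 as part of the decision to place the order. Then $p=1/8$ and $\rho=1$. By Lemma~\ref{lem:trader}(b), the expected reward from all orders is at least the expected sum over frames of $3\En(y)/(64\Lambda^2)-\frac14$. Since $\frac3{64}>\frac1{25}$, this covers the variance term up to $O(m)$ per block.

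Apply Proposition~\ref{prop:omd} with $x^*$ attaining $OPT_{LP}$. Passing from $x^*$ to $u$ loses at most $m$, and the final incomplete block loses at most $mL\le nL$. Therefore
\[
REG_{\cbt}\le\frac{2n\ln T}\eta+O\Big(\frac{mT}L+n\Lambda L\Big)=O\Big(n\Lambda^3L+\frac{mT}L\Big)=O\big(\sqrt{nmT\Lambda^3}\big).\qedhere
\]
\end{proof}

\subsection{Limited Carry-Over}\label{ssec:paced}

\begin{proof}[Proof (Theorem~\ref{th:paced})]
If $Q<11\Lambda$, use the algorithm of \cite{RSC21}. It pulls one arm per round and has regret $O(n^{1/3}T^{2/3})$ for $n\le T$, switching costs included. This is $O(\Phi\Lambda)$. Otherwise use \duel.

\emph{Pacing.} Counted from the start of the first block, the number of pulls minus the number of rounds stays within $\pm(5\Lambda G+1)$ during the blocks, by Lemma~\ref{lem:trader}(a). The excess on any interval is thus at most $10\Lambda G+2\le Q$. The initial idle rounds keep the total number of pulls at most $T$.

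\emph{Estimates.} Fix a block with reward vector $Y$, and condition on the past. In a probe, $\E[L\Delta\mid i,j]=Y_i-Y_j$. So $\E g=Y-\ip xY\ind$, and $\E\ip g{u-x}=\ip Y{u-x}$ for every $u$ in the simplex. Also $\eta v_i|g_i|\le3\eta L\le\frac12$, so Proposition~\ref{prop:omd} applies with $h=0$.

Given $i\ne j$, let $A$ be the average of $\min_\theta\En(r(i)-\theta)$ over the frames of the block, and let $A'$ be the average of $\En(d)$. Suppose that $i$ is probed on the half $F$ and $j$ on the half $F'$. For any $\theta$ and $y=r(i)-\theta$, we have $\Delta=(\bar y_F-\bar y_{F'})+\bar d_{F'}$ and $(\bar y_F-\bar y_{F'})^2\le4\En_J(y)/w$. Thus $\E\Delta^2\le(8A+2A')/w$, and the expected variance term of the block is at most
\begin{equation}\label{eq:var}
\frac13\cdot\frac{9\eta L^2(8A+2A')}w\le\frac13\Big(\frac A{128\Lambda^3}+\frac{A'}{8\Lambda}\Big).
\end{equation}

\emph{Rewards.} Define the baseline reward as $(Y_i+Y_j)/2$ in a probe or a bet, and as $Y_i$ otherwise. Since $i$ and $j$ are exchangeable, its expectation is $\ip xY$. Apart from executed orders, a block has $O(1)$ hires. A probe earns its baseline in expectation.

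Before its idle round is accounted for, a bet on $I$ earns an expected surplus over the baseline of at least
\[
\frac1{2|I|}\sum_{s,t\in I,\ s<t}d_sd_t\ \ge\ \frac{|I|\,\bar d_I^{\,2}-1}4 .
\]
Averaging over $I$ and subtracting $1$ for the idle round, the surplus is at least $A'/(4\Lambda)-\frac54$.

In a trade block, an order changes the reward by $\xi\sum_{t\in K}r_t(i)-\ind[\xi=1]\sum_{t\in K}d_t$, and it causes at most $|\xi|$ hires. The subtracted sum has expectation $p\,\E[\max(V,0)\,\bar d_{I'}]$, and $\E|\xi|=p\,\E|q|$. By \eqref{eq:params}, we have $\rho=G/w$ and $p\le1$, and Lemma~\ref{lem:trader}(c) applies. Combining it with Lemma~\ref{lem:trader}(b), we may credit each frame of a trade block with
\[
p\rho\Big(\frac{\En(y)}{8\Lambda^2}-2\En(d)-\Lambda-3\Big).
\]
There are $L/(2w)$ frames, and $p\rho L/(2w)=1/(16\Lambda)$. Bets and trades together therefore contribute at least
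\[
\frac13\Big[\frac{A'}{4\Lambda}-\frac54+\frac1{16\Lambda}\Big(\frac A{8\Lambda^2}-2A'-\Lambda-3\Big)\Big]\ge\frac13\Big(\frac A{128\Lambda^3}+\frac{A'}{8\Lambda}-2\Big),
\]
which covers \eqref{eq:var} up to $O(1)$ per block.

Adding the idle rounds at both ends, Proposition~\ref{prop:omd} gives
\[
REG_{\duel}=O\Big(\frac{n\Lambda^4L^2}w+\frac TL+\Lambda G+L\Big)=O\big(n\Lambda^4N^{2/3}w^{-1/3}\big).
\]
By the choice of $w$, this is $O\big(n\Lambda^4(N^{2/3}G^{-2/3}+N^{3/5}G^{-1/5})\big)$. By the choice of $G$, it is $O(\Phi\Lambda^5)$.
\end{proof}

\section{Lower Bound for Paced Algorithms}

The construction of \cite{Dekel14} hides the best arm under a fluctuating level shared by all arms. A learner with carry-over can profit from such a level, so we must make it unprofitable. There are two ways to do so. The fluctuations can be too small to repay a hire, or they can be unpredictable. These give the two terms of $\Phi$ that depend on $Q$.

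\begin{Theorem}\label{th:lower}
In the unit-cost setting, every $Q$-paced algorithm has regret $\Omega(\sqrt{nmT}+\Phi/\log T)$ on some reward sequence.
\end{Theorem}

\subsection{Construction}

We draw the rewards at random, so we may assume that the algorithm is deterministic. Let $m-1$ \emph{top arms} have reward $1$. The other $n'=n-m+1\ge\max(2,n/2)$ arms are \emph{contenders}. One of them, $\chi$, is chosen uniformly.

Cut time into \emph{stretches} $s=1,2,\dots$ of $w$ rounds. Each stretch has a parent $\pi(s)<s$ and a level $W^{(s)}=W^{(\pi(s))}+\gamma_s$, where $W^{(0)}=\frac12$. Let $W_t$ be the level in round $t$. The reward of contender $i$ is
\[
W_t+\epsilon\ind[i=\chi]+\zeta_{t,i},
\]
clipped to $[0,1]$. The variables $\gamma_s\sim\mathcal N(0,\sigma^2)$ and $\zeta_{t,i}\sim\mathcal N(0,\tau^2)$ are independent, and $\tau^2=1/(2000\Lambda)$. Put $\bar Q=Q+1$, and let $\kappa\le\frac14$ be a small absolute constant.

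\medskip\noindent\textbf{Instance I.} Take $w=1$, $\sigma^2=\tau^2/(\Lambda\bar Q^2)$ and $\epsilon=\kappa(n/T)^{1/3}\bar Q^{-2/3}/\Lambda$. Obtain $\pi(s)$ by deleting the lowest binary one of $s$. By \cite[Lemma 2]{Dekel14}, each level involves at most $\Lambda$ increments, and for each $t$ at most $\Lambda$ indices $s$ satisfy $\pi(s)<t\le s$.

\medskip\noindent\textbf{Instance II.} Take $\epsilon=\kappa(n/T)^{2/5}\bar Q^{-1/5}/\Lambda$, $w=\lceil(200\bar Q/\epsilon)^{1/2}\rceil$ and $\sigma^2=\tau^2/w$. Let $\pi(s)=0$ if $s\equiv1\pmod w$, and $\pi(s)=s-1$ otherwise. This random walk restarts every $w^2$ rounds.

\medskip
In view of Lemma~\ref{lem:free}, it suffices to prove regret $\Omega(\epsilon T)$ for each instance, and we may assume $\epsilon T\ge200\sqrt{nT}$. In Instance II this assumption gives $\bar Q\le\sqrt{T/n}$. Hence $\bar Q\le\epsilon T/200$ and $\epsilon\bar Q\le1$, so
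\begin{equation}\label{eq:restart}
\bar Q\lceil T/w^2\rceil\le\epsilon T/100,\qquad \bar Q\le w .
\end{equation}

Let $k_t$ be the number of contenders pulled in round $t$, and $\mu_t$ the number of top arms not pulled. Then $|S_t|-m=k_t-1-\mu_t$. Define the \emph{waste} $C=H+\sum_t\mu_t$. A maximal run of rounds with $|S_t|>m$ starts with a hire and has total excess at most $Q$. So, on every initial segment of rounds,
\begin{equation}\label{eq:excess}
\sum_t(|S_t|-m)_+\le QH,\qquad \sum_t(k_t-1)_+\le\bar QC .
\end{equation}

\subsection{Analysis}

\begin{Lemma}\label{lem:info}
Let $\mathcal A_i$ be the event that $C\le\epsilon T$ and $N_i>3T/4$. If $\kappa$ is small enough, then $\Pr[\mathcal A_\chi]\le3/4$ in both instances.
\end{Lemma}
\begin{proof}
Stop the experiment just before the first round that would make $C>\epsilon T$. The stopped history determines each $\mathcal A_i$.

Define a \emph{lead}, initially a dummy arm. In a round where some contender is pulled but the lead is not, the pulled contender of smallest index becomes the lead. Each change of lead uses a different run of consecutive pulls of an arm, so there are at most $H\le\epsilon T$ changes. Let $a_s$ be the lead in the first round of stretch $s$, and let $a_0$ be the dummy.

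Enlarge the history by recording the unclipped observations. Also record $R_s=W^{(s)}+\epsilon\ind[a_s=\chi]$ before the first observation of stretch $s$, with $R_0=\frac12$. Let $P_i$ be the law of this history when $\chi=i$, and $P_0$ its law when no contender has the bonus $\epsilon$. Under $P_i$, given the past:
\begin{itemize}
\item $R_s$ is Gaussian with mean $R_{\pi(s)}+\epsilon(\ind[a_s=i]-\ind[a_{\pi(s)}=i])$ and variance $\sigma^2$;
\item an observation of contender $j$ in stretch $s$ is Gaussian with mean $R_s+\epsilon(\ind[j=i]-\ind[a_s=i])$ and variance $\tau^2$.
\end{itemize}
Under $P_0$, the terms with $\epsilon$ are absent. By \eqref{eq:excess}, the number of observations with $j\ne a_s$ is at most $\sum_t(k_t-1)_++wH\le(\bar Q+w)\epsilon T$. Suppose that at most $\nu$ stretches have $a_s\ne a_{\pi(s)}$. Each of these observations and stretches distinguishes $P_0$ from at most two of the $P_i$. The chain rule gives
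\[
\sum_i\mathrm{KL}(P_0\,\|\,P_i)\le\epsilon^2\Big(\frac\nu{\sigma^2}+\frac{(\bar Q+w)\epsilon T}{\tau^2}\Big).
\]
In Instance I we may take $\nu=\Lambda\epsilon T$, and the bound is $O(\Lambda^3\bar Q^2\epsilon^3T)=O(\kappa^3n)$. In Instance II we may take $\nu=\epsilon T+\lceil T/w^2\rceil$, and by \eqref{eq:restart} the bound is $O(\Lambda w\epsilon^3T)=O(\kappa^{5/2}n)$. For small $\kappa$, both are at most $n'/8$.

When $C\le\epsilon T$, the contenders receive at most $(1+\epsilon)T<3T/2$ pulls in total, so the events $\mathcal A_i$ are disjoint. Pinsker's inequality and concavity of the square root give $\frac1{n'}\sum_iP_i(\mathcal A_i)\le\frac1{n'}+\frac14\le\frac34$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{th:lower})]
Let $\mathcal G$ be the event that $|\zeta_{t,i}|\le\frac18$ for all $t,i$, and that $|W_t-\frac12|$ is always at most $1/(8\bar Q)$ in Instance I, or at most $\frac18$ in Instance II. The variance of $W_t$ is at most $\tau^2/\bar Q^2$ and $\tau^2$ respectively. Hence $\Pr[\mathcal G^c]\le4T^2e^{-1/(128\tau^2)}\le T^{-16}$.

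On $\mathcal G$, nothing is clipped. Comparing with the top arms together with $\chi$, the realized regret is at least
\[
\epsilon(T-N_\chi)+H+\sum_t\mu_t(1-W_t)-\sum_t(|S_t|-m)W_t+M_1 ,
\]
where $M_1$ collects the terms $\zeta_{t,i}$ and has unconditional mean zero. We bound the last sum on $\mathcal G$.

In Instance I, the total budget implies that the negative parts of $|S_t|-m$ sum to at least as much as the positive parts. By \eqref{eq:excess},
\[
\sum_t(|S_t|-m)W_t\le\frac{QH}{4\bar Q}\le\frac H4 .
\]

In Instance II, let $E_0=0$ and $E_t=\max(0,E_{t-1}+|S_t|-m)$. Pacing gives $0\le E_t\le Q$, and
\[
\sum_t(|S_t|-m)W_t\le\sum_t(E_t-E_{t-1})W_t=E_TW_T+\sum_{t<T}E_t(W_t-W_{t+1}).
\]
The restarts and the term $E_TW_T$ contribute at most $Q\lceil T/w^2\rceil\le\epsilon T/100$. Every other nonzero increment is a fresh centered Gaussian, independent of $E_t$. The remaining terms thus have a sum $M_2$ of unconditional mean zero.

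Put $M=M_1$ in Instance I and $M=M_1-M_2$ in Instance II. On $\mathcal G$, the realized regret is at least
\[
\epsilon(T-N_\chi)+\frac C4-\frac{\epsilon T}{100}+M\ \ge\ \frac{\epsilon T}4\ind[\mathcal A_\chi^c]-\frac{\epsilon T}{100}+M .
\]
The realized regret is always at least $-T^2$, and $(\E M^2)^{1/2}\le2T^2$. By Cauchy--Schwarz, the event $\mathcal G^c$ costs at most $4T^2\cdot T^{-8}\le1$ in expectation. By Lemma~\ref{lem:info}, the expected regret is at least $\epsilon T/16-\epsilon T/100-1=\Omega(\epsilon T)$.
\end{proof}

\section{Conclusion}

We studied whether a total budget makes learning easier than a budget per round when the benchmark is the same. With equal costs and free switching, it does not change the order of the minimax regret. With switching costs, it lowers the exponent of $T$ from $2/3$ to $1/2$, and the $\sqrt T$ guarantee holds for arbitrary costs. For one pull per round, we determined the value of every intermediate amount of carry-over.

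Our bounds match only up to logarithmic factors, and they concern expected regret against an oblivious adversary. For intermediate carry-over, we proved the matching upper bound only for unit costs and $m=1$. A natural next step is to find the corresponding trade-off when the costs are unequal or unknown.

\end{document}
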